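# How Much Slack in the RoPE? At a Fixed Base, Forcing Chance-Level Reversal Takes Superpolynomial Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Under rotary position embedding (RoPE), a query's preference between two keys can reverse with distance. For a head with $h$ rotary pairs and a fixed base, Wu, Du and Peng (2026) show that the reversal probability is close to $1/2$ on windows of length $O(h)$, provided that a Gaussian calibration hypothesis holds. We study what happens without this hypothesis, for fixed query and key vectors, a fixed base $B\ge4$, and $h\to\infty$. On every window of polynomial length, some comparison beats chance by a constant that depends only on the exponent. For almost every base, **all comparisons approach chance exactly when the window is superpolynomial in $h$**. When each frequency is randomly perturbed by at most $h^{-a}$, for any fixed integer $a\ge2$, we also find the sharp exponent. With high probability, the longest window on which a comparison beats chance by a fixed small $\eta$ has length $h^{\ln(1/\eta)/\ln(1/\beta)+O_a(\ln\ln(1/\eta))}$, where $\beta=0.5818\ldots$ is the maximum of the Bessel function $J_1$. Finally, for every positive reversal tolerance and every sufficiently large base, the standard frequencies admit a comparison that meets the tolerance on a window of length $h^{1+c}$ and remains sensitive to adjacent positions. Here $c>0$ depends on the tolerance.

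## 1 Introduction

RoPE (Su et al., 2024) makes an attention score depend on the distance between two tokens. As a side effect, a query that prefers one key at distance zero can prefer its competitor at another distance. Wu, Du and Peng (2026) call this *semantic reversal*. They prove that beyond some context length, a fixed comparison cannot both reverse rarely and respond to one-token shifts.

Their analysis allows arbitrary query and key vectors, but it assumes *calibration*: the reversal probability must be within $\tau$ of a Gaussian estimate. The probability is then at least $1/2-\tau-O(\varepsilon)$ once every frequency lies in their certified high-frequency band. For a fixed base, this happens at window length $O(h/\varepsilon)$. We ask how much of this conclusion survives for all query and key vectors when calibration is dropped.

The answer depends on arithmetic. An *odd near-resonance* is an integer combination of frequencies that nearly vanishes and whose coefficients have an odd sum. It skews the score distribution while leaving the mean and variance essentially unchanged. We show that the standard frequencies contain such combinations at every polynomial precision, for each fixed base $B\ge4$ and large $h$. Hence no polynomial window forces all comparisons to chance. For almost every base, every superpolynomial window does (§3.2).

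Our most precise result concerns slightly perturbed frequencies. Move each one independently by at most $h^{-a}$, where the integer $a\ge2$ is fixed but arbitrarily large. On a window of length $h^\gamma$, with $\gamma$ fixed and large, the best advantage over chance is then $\beta^\gamma$ with high probability, up to factors polynomial in $\gamma$ (§3.3). Each halving of the advantage therefore costs a factor of about $h^{1.28}$ in context length. The calibrated bound with $\tau=0$ charges a factor of two. Resonances also matter at small reversal tolerances, where they raise the context limit to a power of $h$ above one for sufficiently large bases (§3.4).

These results are consistent with the conditional theorems of Wu, Du and Peng. They show how badly the hypothesis can fail and when it is automatically true. They concern one fully rotary head with fixed content vectors, and they are asymptotic in $h$. We make no claim about which vectors trained models use.

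## 2 Two Measures of Distance from Chance: Advantage and Distributional Error

### 2.1 Background

**Score margins as trigonometric sums.** Let $\theta=(\theta_0,\dots,\theta_{h-1})$ be the rotary frequencies. The difference between the scores of two keys at relative distance $m$ is the *margin*
$$D(m)=\operatorname{Re}\sum_n d_ne^{im\theta_n},\qquad U(d)=\|d\|_2 .$$
Every $d\in\mathbb C^h$ arises from some query and two keys. A margin is *ordered* if $D(0)>0$. Following Wu, Du and Peng, we draw $\mathbf m$ uniformly from $\{0,\dots,M-1\}$ and define the reversal probability and the adjacent response by
$$p_{\rm rev}(d;M)=\mathbb P[D(\mathbf m)<0],\qquad g(d;M)=\max_{0\le m\le M-2}\frac{|D(m+1)-D(m)|}{U(d)} .$$

**Two frequency grids.** The *standard grid* is $\theta_n=\omega_n:=B^{-n/h}$. For an integer $a\ge2$, the *perturbed grid* is
$$\theta_n=\omega_n+h^{-a}u_n,$$
where the $u_n$ are independent and uniform on $[-1,1]$. The margin may be chosen after seeing the perturbation. "With high probability" means with probability tending to one as $h\to\infty$, with all other parameters fixed.

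### 2.2 Formal Definitions of Advantage and Distributional Error

**Advantage.** The best advantage over chance at response level $\zeta\ge0$ is
$$A_\zeta(M)=\sup\{\tfrac12-p_{\rm rev}(d;M):\ D(0)>0,\ g(d;M)\ge\zeta\}.$$
The *context limit* $M_{\max}(\delta,\zeta)$ is the supremum of all $M$ for which some ordered margin has $p_{\rm rev}\le\delta$ and $g\ge\zeta$.

**Distributional error.** Let $Y_d=\sum_n|d_n|\cos\phi_n$, with independent uniform phases $\phi_n$, and put
$$\Delta(M)=\sup_{d\ne0}\ \sup_{x\in\mathbb R}\big|\mathbb P[D(\mathbf m)\le x]-\mathbb P[Y_d\le x]\big| .$$
The law of $Y_d$ is continuous and symmetric. Thus $|p_{\rm rev}-\tfrac12|\le\Delta(M)$ for every nonzero margin, and $A_\zeta\le A_0\le\Delta$.

When $M/h\to\infty$, every margin has mean $o(U)$ and variance $(\tfrac12+o(1))U^2$, so its Gaussian reversal estimate is $\tfrac12+o(1)$. The worst-case calibration error therefore lies between $A_0(M)-o(1)$ and $\Delta(M)+o(1)$.

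## 3 A Theory of Reversal without Calibration: Near-Resonances Set the Context Limit

Write $\beta=\max_x|J_1(x)|=0.5818\ldots$, which is attained at $x=1.841\ldots$. Unless a dependence is indicated, $c$ and $C$ are positive absolute constants. Appendix B contains all proofs.

### 3.1 Odd Near-Resonances and Skewed Margins

**An exact resonance.** If $B=10^4$ and $4\mid h$, the standard grid contains both $1$ and $1/10$. The ordered margin
$$D(m)=\cos(m/10)-\tfrac14\cos m \tag{1}$$
has limiting reversal probability below $0.465$ as $M\to\infty$. On a finite window, an approximate relation has the same kind of effect.

**Proposition 1 (An odd near-resonance gives an advantage).** *Let $v\in\mathbb Z^h$ have an odd coordinate sum and satisfy $|v\cdot\theta|\le1/M$. Let $t\ge0$ be even, and suppose that at least $t$ entries of $v$ equal $\pm1$. Then some ordered margin, supported on the support of $v$, satisfies*
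$$\tfrac12-p_{\rm rev}(d;M)\ \ge\ c\,(t+1)^{-1/2}\,\beta^{t}\,e^{-3(\|v\|_1-t)} .$$

The bound does not depend on $h$, or on any other relations among the frequencies.

### 3.2 The Threshold for Chance Is Superpolynomial

**Theorem 1 (Threshold on the standard grid).** *Fix $\gamma\ge2$.*

*(a) For every $B\ge4$ and all $h\ge h_0(B,\gamma)$, we have $A_0(M)\ge e^{-C\gamma^3}$ whenever $2\le M\le h^\gamma$. The same bound holds for $A_{1/6}(M)$ if also $M\ge h^2$.*

*(b) For Lebesgue-almost every $B>1$ and all $h\ge h_0(B,\gamma)$, we have $\Delta(M)\le C\gamma^{-1/8}$ whenever $M\ge h^\gamma$.*

*Consequently, for almost every $B\ge4$ and every sequence of windows $M_h\ge 2$,*
$$A_0(M_h)\to0\quad\Longleftrightarrow\quad \frac{\ln M_h}{\ln h}\to\infty .$$

Part (b) gives a context limit with no calibration hypothesis, and part (a) shows that its exponent must grow as the tolerance approaches $1/2$. For almost every $B\ge4$, fixed small $\eta$, $0\le\zeta\le1/6$ and large $h$,
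$$h^{c(\ln(1/\eta))^{1/3}}\le M_{\max}(\tfrac12-\eta,\zeta)\le h^{C\eta^{-8}}. \tag{2}$$
Example (1) shows that part (b) cannot hold for every base.

### 3.3 A Small Perturbation Gives the Sharp Exponent

**Theorem 2 (Sharp rate on the perturbed grid).** *Fix $B\ge4$ and an integer $a\ge2$. There is a constant $C_a$ such that, for each fixed $\gamma\ge C_a$ and $M=\lfloor h^\gamma\rfloor$, with high probability*
$$\frac{\beta^\gamma}{C_a\sqrt\gamma}\ \le\ A_{1/6}(M)\ \le\ \sup_{M'\ge M}\Delta(M')\ \le\ C_a\,\gamma\,\beta^\gamma .$$
*Hence, for each fixed sufficiently small $\eta>0$ and each $0\le\zeta\le1/6$, with high probability*
$$\frac{\ln M_{\max}(\tfrac12-\eta,\zeta)}{\ln h}=\frac{\ln(1/\eta)}{\ln(1/\beta)}+O_a\big(\ln\ln(1/\eta)\big),\qquad \frac1{\ln(1/\beta)}=1.846\ldots$$

**Where $\beta$ comes from.** A relation at precision $h^{-\gamma}$ needs about $\gamma$ frequencies, and each costs a factor $\beta$ in Proposition 1. The upper bound must exclude two ways of doing better. Many relations among a few large coefficients might reinforce one another. We bound their total effect by base packing and Hölder's inequality (Lemma B.3). Many small coefficients might also act together. We exclude this by random sparsification (Lemma B.4).

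**The role of unequal scales.** The second argument also proves the Gaussian approximation whenever no coefficient dominates.

**Proposition 2 (Gaussian shape without a dominant coefficient).** *Fix $B\ge4$, an integer $a\ge2$, and $\tau>0$. There is $\nu>0$ such that the following holds with high probability on the perturbed grid. For all $M\ge h^{a+7}$ and all $d\neq0$ with $\max_n|d_n|\le\nu U(d)$, the distribution function of $D(\mathbf m)$ is uniformly within $\tau$ of that of $\mathcal N(0,U(d)^2/2)$.*

On this grid, one polynomial window thus suffices for sufficiently spread margins at every fixed accuracy. The growing exponent in Theorem 2 comes from strongly unequal coefficients, which is the case that Wu, Du and Peng set out to include.

### 3.4 Every Positive Tolerance Breaks the Linear Limit

**Theorem 3 (Small tolerances).** *For every $0<\delta<1/2$ there are positive numbers $c_\delta,\zeta_\delta,B_\delta$ such that, for every $B\ge B_\delta$ and all $h\ge h_0(B,\delta)$, the standard grid satisfies*
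$$M_{\max}(\delta,\zeta_\delta)\ge h^{1+c_\delta}.$$

On these windows every frequency is certified high, and the Gaussian estimate is $\tfrac12+o(1)$. Its error can therefore be arbitrarily close to $1/2$.

## 4 Related Work

**Theory of RoPE at long contexts.** The closest work is Wu, Du and Peng (2026), whose failure criteria we use. They build on Du et al. (2026), whose normal approximation assumes that no amplitude dominates. Liu (2026) derives conditions on the base from its slowest frequency. Zilberman and Rosset (2026) identify the rational relations at base $10^4$ and compute infinite-window means and variances. Our bounds concern the whole distribution on finite windows, uniformly over margins.

**Trigonometric sums.** Salem and Zygmund (1947) proved the lacunary central limit theorem. Aistleitner et al. (2020) study how arithmetic relations and random perturbations affect lacunary sums. In our regime the ratio of consecutive frequencies tends to one, so their gap hypotheses fail. Ulanovskii (2006) and Ismailov (2023) bound the density of the positivity set on infinite windows in terms of the spectrum.

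**Pseudorandomness for halfspaces.** The quantity $\Delta(M)$ measures how well the rotary orbit fools halfspaces. On the Boolean cube, $k$-wise independence gives error about $k^{-1/2}$, which is essentially tight (Diakonikolas et al., 2009). Derksen et al. (2024) give related limitations of small-bias distributions. Theorem 1(b) is an argument of this moment-matching type, whereas Theorem 2 obtains exponential decay.

**Borrowed techniques.** Separating large from small coefficients is standard for halfspaces, and Gopalan, Kane and Meka (2015) work through characteristic functions as we do. We also use the product expansion of Salem and Zygmund, Maurey's sampling method, Riesz products, and the pigeonhole solution of the Prouhet–Tarry–Escott problem. The perturbed grid follows the idea of smoothed analysis (Spielman and Teng, 2004).

## 5 Conclusion

For almost every fixed base and large $h$, the calibration hypothesis can be removed from the RoPE context limit. The limit is then a power of $h$ whose exponent grows without bound as the tolerance approaches chance. We determined this growth, including its leading constant, for perturbed frequencies. For the exact standard grid we proved only (2), and we do not know whether the constant $1/\ln(1/\beta)$ is correct for almost every base.

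## References

- C. Aistleitner, N. Gantert, Z. Kabluchko, J. Prochno, K. Ramanan. Large deviation principles for lacunary sums. arXiv:2012.05281, 2020.
- H. Derksen, P. Ivanov, C. H. Lee, E. Viola. Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143, 2024.
- I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. arXiv:0902.3757, 2009.
- M. Drmota, R. Tichy. *Sequences, Discrepancies and Applications.* Springer, 1997.
- Y. Du et al. RoPE distinguishes neither positions nor tokens in long contexts, provably. Preprint, 2026.
- J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* 69B, 1965.
- P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. arXiv:1506.04350, 2015.
- A. Ismailov. Lower bounds on the measure of the support of positive and negative parts of trigonometric polynomials. arXiv:2302.05308, 2023.
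- L. J. Landau. Bessel functions: monotonicity and bounds. *J. London Math. Soc.* 61, 2000.
- F. Liu. Rotary positional embeddings as phase modulation. arXiv:2602.10959, 2026.
- H. L. Montgomery, R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.* 8, 1974.
- F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5, 1993.
- V. V. Petrov. *Sums of Independent Random Variables.* Springer, 1975.
- R. Salem, A. Zygmund. On lacunary trigonometric series. *Proc. Nat. Acad. Sci.* 33, 1947.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.
- E. M. Stein. *Harmonic Analysis.* Princeton University Press, 1993.
- J. Su et al. RoFormer: enhanced transformer with rotary position embedding. *Neurocomputing* 568, 2024.
- A. Ulanovskii. The Sturm–Hurwitz theorem and its extensions. *J. Fourier Anal. Appl.* 12, 2006.
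- Y. Wu, Y. Du, H. Peng. RoPE at the end of its rope? Theory, diagnosis, and mitigation of long-context failures. arXiv:2609.39929, 2026.
- O. Zilberman, S. Rosset. On the long-range decay of RoPE inner products. arXiv:2612.34444, 2026.

# Appendix

## A Notation and Tools for the Proofs

### A.1 Notation

Put $\kappa=h/\ln B$, so that $\omega_n=e^{-n/\kappa}$. Write
$$\langle G\rangle=\frac1M\sum_{m=0}^{M-1}G(m),\qquad \widehat G(\alpha)=\langle G(m)e^{im\alpha}\rangle,\qquad K_M(\alpha)=\langle e^{im\alpha}\rangle .$$
Let $\|\alpha\|_{\mathbb T}$ be the distance from $\alpha$ to $2\pi\mathbb Z$. Then $|K_M(\alpha)|\le\pi/(M\|\alpha\|_{\mathbb T})$. Define
$$F(d)=\langle e^{iD}\rangle,\qquad F_0(d)=\mathbb Ee^{iY_d}=\prod_nJ_0(|d_n|).$$
We use the expansion $e^{ix\cos\phi}=\sum_{j\in\mathbb Z} i^jJ_j(x)e^{ij\phi}$, which implies $\sum_jJ_j(x)^2=1$.

### A.2 Cited Results

**(T1) Large sieve** (Montgomery and Vaughan, 1974). If the points $\alpha_j$ are $\epsilon$-separated modulo $2\pi$, then
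$$\Big|\Big\langle\big|\textstyle\sum_jz_je^{im\alpha_j}\big|^2\Big\rangle-\|z\|_2^2\Big|\le\frac{2\pi}{M\epsilon}\|z\|_2^2 .$$
By duality, $\sum_j|\widehat G(\alpha_j)|^2\le(1+\frac{2\pi}{M\epsilon})\langle|G|^2\rangle$.

**(T2) Smoothing** (Petrov, 1975, Chapters III and V). For any $\Xi>0$, distribution functions with characteristic functions $f$ and $f_0$ differ uniformly by at most
$$C\int_0^\Xi|f-f_0|\,\frac{d\xi}\xi+\frac C\Xi\int_0^\Xi|f_0|\,d\xi .$$

**(T3) Turán–Nazarov inequality** (Nazarov, 1993). Let $f(x)=\sum_{j=0}^kc_je^{\lambda_jx}$, and let $E$ be a subset of positive measure of an interval $I$. Then
$$\sup_I|f|\le e^{|I|\max|\operatorname{Re}\lambda_j|}(C|I|/|E|)^k\sup_E|f| .$$

**(T4) Base packing** (Edmonds, 1965). A finite family of vectors contains $k$ disjoint bases of its span if and only if deleting any subfamily $T$ lowers the rank by at most $|T|/k$.

**(T5) Bessel bound** (Landau, 2000). For $j\ge1$ and real $x$, $|J_j(x)|\le0.675\,j^{-1/3}$. Hence $|J_j(x)|\le\beta$ for every integer $j\ne0$.

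**(T6) Fourier decay** (Stein, 1993, Chapter VIII, §3.2). Consider a connected real-analytic submanifold of $\mathbb R^s$ that lies in no affine hyperplane. A measure with a smooth, compactly supported density on it has Fourier transform $O(|\xi|^{-\alpha})$ for some $\alpha>0$.

**(T7) Erdős–Turán–Koksma inequality** (Drmota and Tichy, 1997). Let $\mu$ be a probability measure on $(\mathbb R/\mathbb Z)^s$ and let $Q\ge1$. On every box, $\mu$ differs from Lebesgue measure by at most $C_s\big(1/Q+\sum_{0<\|j\|_\infty\le Q}|\widehat\mu(j)|\big)$.

### A.3 Four Elementary Consequences

**Ordering.** Replacing $D(m)$ by $D(m+m_0)$ only changes the phases of $d$. Suppose that $D>0$ on a fraction $p>0$ of the window, and let $m_0$ be its first positive position. The shifted window contains all the old positive positions. The shifted margin is therefore ordered and has $p_{\rm rev}\le1-p$.

**Longer windows.** Tiling a window of length $M'\ge M$ by shifted windows of length $M$ gives
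$$\Delta(M')\le\Delta(M)+M/M'. \tag{3}$$

**Response.** On either grid, the points $\pm\theta_n$ are $c_B/h$-separated for large $h$. Suppose that $M/h\to\infty$ and that $d$ is supported on frequencies at least $\omega_*$. By (T1), the mean square of $D(m+1)-D(m)$ is $(\tfrac12+o(1))\sum|d_n|^2|e^{i\theta_n}-1|^2$. Thus
$$g(d;M)\ge(1-o(1))\sqrt2\,\sin(\omega_*/2). \tag{4}$$
For $\omega_*=1/4$ and large $h$, this exceeds $1/6$.

**Smoothing for margins.** We have $|J_0(x)|\le(1+cx^2)^{-1/4}$. This holds because $J_0(x)=1-x^2/4+O(x^4)$, because $|J_0|<1$ away from zero, and because $J_0(x)=O(|x|^{-1/2})$. For $U(d)=1$ it follows that $|F_0(\xi d)|\le(1+c\xi^2)^{-1/4}$. Then (T2) gives
$$\sup_x\big|\mathbb P[D(\mathbf m)\le x]-\mathbb P[Y_d\le x]\big|\le C\int_0^\Xi|F(\xi d)-F_0(\xi d)|\frac{d\xi}\xi+\frac C{\sqrt\Xi}. \tag{5}$$

## B Proofs of the Main Results

### B.1 Verification of Example (1)

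The angle $\phi=m/10$ is equidistributed modulo $2\pi$, and the margin is even in $\phi$. At $\phi=\pi/2-x$ it equals $\sin x+\frac14\cos10x$. This is positive on each of four intervals.

- On $[-0.11,0]$ it is increasing, and its value at $-0.11$ exceeds $0.003$.
- On $[0,\pi/20]$ both terms are nonnegative and they have no common zero.
- On $[\pi/20,0.255]$ it is at least $0.98x-2.5(x-\pi/20)>0$.
- On $[0.255,\pi/2]$ we have $\sin x>1/4$.

The margin is therefore positive for $|\phi|\le\pi/2+0.11$. Its limiting reversal probability is at most $1/2-0.11/\pi<0.465$.

### B.2 Proof of Proposition 1

We first express the advantage through one Fourier coefficient, and then choose amplitudes that make this coefficient large.

Let $S$ be the support of $v$. For amplitudes $r_n>0$, put $\psi(\phi)=\operatorname{sgn}\sum_{n\in S}r_n\cos\phi_n$. We have $\operatorname{sgn}y=\frac2\pi\int_0^\infty\sin(\xi y)\,d\xi/\xi$, and the partial integrals are uniformly bounded. Since $\|v\|_1$ is odd, the Fourier coefficient of $\psi$ at $v$ has modulus $\frac2\pi|I(r)|$, where
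$$I(r)=\int_0^\infty\prod_{n\in S}J_{|v_n|}(r_n\xi)\,\frac{d\xi}\xi .$$

Now let $\Psi(\phi)=\langle\psi(\phi+m\theta)\rangle$. Its Fourier coefficient at $v$ is that of $\psi$ multiplied by $K_M(v\cdot\theta)$, and $|K_M(v\cdot\theta)|\ge\cos1>1/2$. Adding $\pi$ to every phase negates $\Psi$. Hence $\Psi\ge|I(r)|/\pi$ on a set of positive measure.

Choose $\phi$ in this set so that the margin with $d_n=r_ne^{i\phi_n}$ has no zero in the window. This margin is positive on a fraction $(1+\Psi(\phi))/2$ of the window. After ordering, its advantage is at least $|I(r)|/(2\pi)$.

To choose the amplitudes, set $r_n=1$ at $t$ indices with $|v_n|=1$. At every other index of $S$, write $j=|v_n|$ and take $r_n=\sqrt j\,x_n$. The $x_n$ are independent, with densities proportional to $x^{j+1}e^{-x^2/2}$ on $(0,\infty)$. Weber's integral $\int_0^\infty x^{j+1}e^{-x^2/2}J_j(yx)\,dx=y^je^{-y^2/2}$ gives
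$$\mathbb EJ_j(r_n\xi)=\frac{(j/2)^{j/2}}{\Gamma(j/2+1)}\,\xi^je^{-j\xi^2/2}.$$
This is nonnegative. It is at least $e^{-3j}$ for $1\le\xi\le2$, because $\Gamma(x+1)\le(x+1)^x$.

Fubini's theorem applies, since $\int_0^\infty|J_j(x)|\,dx/x<\infty$ for $j\ge1$ and all factors are bounded by one. As $t$ is even, the averaged integrand is nonnegative. Therefore
$$\mathbb EI(r)\ge e^{-3(\|v\|_1-t)}\int_1^2J_1(\xi)^t\frac{d\xi}\xi\ge c\,e^{-3(\|v\|_1-t)}\frac{\beta^t}{\sqrt{t+1}} .$$
The last step integrates over an interval of length $c/\sqrt{t+1}$ around the maximum of $J_1$. Some choice of $r$ attains at least the mean. ∎

### B.3 Proof of Theorem 1

**Lemma B.1 (Approximation with odd parity).** *For each integer $\lambda\ge1$ there is $K_\lambda\le C\lambda^3$ with the following property. For all sufficiently large real $\kappa$ and all $|y|\le1/10$, there is an integer vector $w$, supported on $0\le n\le\kappa$, such that*
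$$\sum_nw_n=-1,\qquad\|w\|_1\le K_\lambda,\qquad\Big|y+\sum_nw_ne^{-n/\kappa}\Big|\le\kappa^{-\lambda}.$$

*Proof.* Implied constants may depend on $\lambda$. Put $J=2\lambda$ and $s=J(J-1)/2+1$. There are at least $N^s/s!$ multisets of size $s$ in $\{1,\dots,N\}$. Their power sums of orders $1,\dots,J-1$ take at most $s^{J-1}N^{s-1}$ joint values. For large $N$, two distinct multisets have the same power sums.

Their difference defines a nonzero polynomial $Q\in\mathbb Z[X]$ whose coefficients have $\ell^1$ norm at most $2s$. The function $q(x)=Q(e^{-x})$ vanishes at zero to some order $J'\ge J$. Near zero, $|q(x)|\asymp x^{J'}$ and $q'(x)/q(x)=O(1/x)$.

Choose $0<n_0\le\kappa$ with $2e^{-n_0/\kappa}=1+y+O(1/\kappa)$. Start from $w_0=1$ and $w_{n_0}=-2$, with all other entries zero. The residual $R=y+\sum w_ne^{-n/\kappa}$ is $O(1/\kappa)$.

While $|R|>\kappa^{-\lambda}$, choose a small $x>0$ with $|q(x)|=|R|$. Then $x=o(1)$ and $1/x=O(\kappa^{1/2})$. For $b=\lceil\kappa x\rceil$ we obtain $q(b/\kappa)=q(x)(1+O(\kappa^{-1/2}))$. Add the coefficient vector of $\pm Q(X^b)$ to $w$, with the sign that cancels $R$. This multiplies $|R|$ by $O(\kappa^{-1/2})$. It preserves $\sum w_n$, because $Q(1)=0$, and it uses only indices $o(\kappa)$. At most $2\lambda$ steps are needed, so $\|w\|_1\le3+4\lambda s$. ∎

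**Part (a).** Apply Lemma B.1 with $y=0$ and $\lambda=\lceil\gamma\rceil+1$. Since $B\ge4$, we have $\kappa<h$, so $w$ is supported on the grid. For large $h$, $|w\cdot\omega|\le h^{-\gamma}\le1/M$. Proposition 1 with $t=0$ gives the advantage. All frequencies used are at least $1/e$, so (4) gives the response when $M\ge h^2$.

**Part (b).** We first exclude short relations for almost every base, and then compare moments. Fix an even $k\ge4$ and $X\ge1$. For an integer vector $v$ with $0<\|v\|_1\le k$ and an integer $|j|\le k$, consider
$$f(x)=\sum_nv_ne^{-xn/h}-2\pi j,\qquad x=\ln B\in[0,X].$$
If $j\ne0$, then $|f(0)|\ge c_k$, because $2\pi j$ is not an integer. If $j=0$, the Vandermonde determinant shows that $\sum v_nn^l$ is a nonzero integer for some $l<k$. Then $|f^{(l)}(0)|\ge h^{-k}$.

The function $f$ solves an equation $\prod_{i=0}^k(\partial_x+y_i)f=0$ with $y\in[0,1]^{k+1}$. For solutions with unit initial data, $\sup_{[0,1]}|f|$ is a positive continuous function of $y$ and the data, on a compact set. Hence our $f$ satisfies $\sup_{[0,1]}|f|\ge c_kh^{-k}$.

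By (T3), the subset of $[0,X]$ where $|f|\le h^{-k(k+3)}$ has measure at most $C_{k,X}h^{-k-2}$. There are $O_k(h^k)$ pairs $(v,j)$, and $\sum h^{-2}$ converges. Apply the Borel–Cantelli lemma for every $k$ and every integer $X$. For almost every $B$, every $k$ and all large $h$, we obtain
$$\|v\cdot\omega\|_{\mathbb T}>h^{-k(k+3)}\qquad\text{whenever }0<\|v\|_1\le k .$$

Let $M\ge h^{k(k+4)}$ and $U(d)=1$. For $l\le k$, expand $D^l$ in the characters $e^{imv\cdot\omega}$. The term $v=0$ is $\mathbb EY_d^l$. The coefficients have total modulus at most $\|d\|_1^l\le h^{k/2}$. Thus
$$|\langle D^l\rangle-\mathbb EY_d^l|\le\pi h^{-k/2}.$$
The variable $\cos\phi$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/2)$. Hence $\mathbb EY_d^k/k!\le2^{-k}/(k/2)!$. Taylor's theorem now gives, uniformly in $d$ and in $0\le\xi\le\sqrt k/2$,
$$|F(\xi d)-F_0(\xi d)|\le\frac{2(\xi/2)^k}{(k/2)!}+o(1)\,\xi .$$
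Using (5) with $\Xi=\sqrt k/2$ yields
$$\Delta(M)\le C(e/8)^{k/2}+Ck^{-1/4}+o(1).$$
Take the largest even $k$ with $k(k+4)\le\gamma$. For $\gamma<32$ the claim is trivial after increasing $C$.

Finally, if $\ln M_h/\ln h\to\infty$, part (b) gives $A_0(M_h)\to0$. Otherwise this ratio is bounded along a subsequence, and part (a) applies there. ∎

### B.4 Proof of the Lower Bound in Theorem 2

We construct many relations of precision $h^{-a}$ and show that the perturbation sharpens one of them to precision $1/M$. Assume $\gamma\ge a+7$. Let $K=K_{a+1}$, and let $t$ be the least even integer at least $\gamma+K+1$. Fix an integer $q\ge1$. The indices divisible by $q$ form a geometric subgrid with parameter $\kappa'=\kappa/q$.

**Candidates.** Consider the vectors $f$ with $t/2$ entries equal to $1$ and $t/2$ equal to $-1$, all at subgrid positions at most $\kappa'/(10t)$. There are $\Omega(h^t)$ of them, and each has $|f\cdot\omega|\le1/10$. Apply Lemma B.1 on the subgrid, with $y=f\cdot\omega$ and $\lambda=a+1$, and put $v=f+w$.

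Each $v$ arises from at most $(2h+1)^K$ vectors $f$. For large $h$, we therefore obtain a family $\mathcal P$ of at least $h^\gamma$ distinct vectors such that
$$\sum_nv_n=-1,\qquad\|v\|_1\le k_1:=t+K,\qquad|v\cdot\omega|\le\tfrac12h^{-a}.$$
Each has at least $t-K$ entries equal to $\pm1$.

**Second moment.** Put $\epsilon=h^a/M$. The event $E_v=\{|v\cdot\theta|\le1/M\}$ says that $|v\cdot u+h^av\cdot\omega|\le\epsilon$. Conditioning on all but one coordinate in the support of $v$ gives $\mathbb P[E_v]\le\epsilon$.

With probability at least $(4k_1)^{-k_1}$, the conditioned coordinates all have modulus at most $1/(4k_1)$. The remaining term $v_nu_n$ must then fall in an interval of length $2\epsilon$ inside $[-1,1]$. Hence $\mathbb P[E_v]\ge c_1\epsilon$, where $c_1>0$ depends only on $k_1$.

Distinct $v,v'\in\mathcal P$ are linearly independent, since both have coordinate sum $-1$. They therefore have a $2\times2$ minor of modulus at least one. Conditioning on the other coordinates gives $\mathbb P[E_v\cap E_{v'}]\le\epsilon^2$. Since $|\mathcal P|\epsilon\ge1$,
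$$\mathbb P\Big[\bigcup_{v\in\mathcal P}E_v\Big]\ge\frac{(c_1|\mathcal P|\epsilon)^2}{|\mathcal P|\epsilon+(|\mathcal P|\epsilon)^2}\ge\frac{c_1^2}2 .$$

**Amplification.** Shifting all indices by $j\in\{0,\dots,q-1\}$ multiplies $v\cdot\omega$ by $e^{-j/\kappa}\le1$. The same bound therefore holds for each of the $q$ shifted families. These families use disjoint indices, so they all fail with probability at most $(1-c_1^2/2)^q$. Since $q$ is arbitrary, some relation reaches precision $1/M$ with high probability.

Apply Proposition 1 to this relation, with the even number $t'\in\{t-K-1,t-K\}$. We have $t'\le\gamma+3$ and $\|v\|_1-t'\le2K+1$, which gives advantage at least $\beta^\gamma/(C_a\sqrt\gamma)$. All frequencies used are at least $1/e-o(1)$, so (4) gives the response. ∎

### B.5 Proof of the Upper Bound in Theorem 2 and of Proposition 2

Throughout this subsection, fix an integer $k\ge4$ and put
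$$M=h^{k+a+2},\qquad\epsilon=h/M .$$
Each $\theta_n$ has density at most $h^a/2$. Call $G$ a *product on $S$* if $G(m)=\prod_{l\in S}f_l(m\theta_l)$, where each factor has one of the forms
$$f_l(x)=\exp\big(i\operatorname{Re}(z_le^{ix})\big)\qquad\text{or}\qquad f_l(x)=\frac{1+i\operatorname{Re}(z_le^{ix})}{\sqrt{1+|z_l|^2}},\qquad|z_l|\le h .$$

**Lemma B.2 (Two typical properties).** *For each fixed $L\ge4$, the following hold with high probability.*

*(P1) Suppose that $1\le r\le L$ linearly independent integer vectors each satisfy $\|v\|_1\le L$ and $\|v\cdot\theta\|_{\mathbb T}\le L\epsilon$. Then their supports together contain more than $kr$ indices.*

*(P2) For every nonempty $S$ and every product $G$ on $S$, fewer than $5|S|$ indices $n\notin S$ satisfy $\max_\pm|\widehat G(\pm\theta_n)|>2/h$.*

*Proof.* For (P1), there are $O_{k,L}(h^{kr})$ tuples of vectors with norm at most $L$ that are supported on at most $kr$ indices. Given such a tuple of independent vectors, choose a nonsingular $r\times r$ minor and condition on the other frequencies. The numbers $v\cdot\theta$ then have joint density at most $h^{ar}$, and they range over a bounded set. The tuple satisfies the inequalities with probability $O_L((h^a\epsilon)^r)=O_L(h^{-(k+1)r})$. A union bound proves (P1).

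For (P2), each factor is bounded by one and is $1$-Lipschitz in $z_l$. Rounding every $z_l$ to an $h^{-2}$-net of size $O(h^6)$ changes $G$ by at most $1/h$. For $|S|=t$ and large $h$, there are at most $h^{8t}$ choices of $S$, factor types and net points.

Fix one choice and condition on $(\theta_l)_{l\in S}$. Parseval's identity gives $\int_0^{2\pi}|\widehat G|^2\le2\pi/M$. The set where $\max_\pm|\widehat G(\pm\alpha)|>1/h$ therefore has measure at most $4\pi h^2/M$. Each other frequency falls in this set independently, with probability at most $2\pi h^{-k}\le h^{-3}$. The probability that at least $5t$ of them do so is at most $h^{-10t}$. Finally, $\sum_{t\ge1}h^{8t-10t}\to0$. ∎

By (P1) with $r=1$, the points $v\cdot\theta$ with $\|v\|_1\le2$ are $\epsilon$-separated. For large $h$, (T1) gives, for every function $G$,
$$\sum_{\|v\|_1\le2}|\widehat G(v\cdot\theta)|^2\le2\langle|G|^2\rangle. \tag{6}$$

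**Lemma B.3 (Boundedly many coefficients).** *Fix $s_1$ and $\Xi$. With high probability, every $d$ with at most $s_1$ nonzero entries and $U(d)\le\Xi$ satisfies*
$$|F(d)-F_0(d)|\le2\beta^{k-2}.$$

*Proof.* Let $S$ be the support of $d$, and put $w(v)=\prod_{n\in S}|J_{v_n}(|d_n|)|$. Then
$$|F(d)-F_0(d)|\le\sum_{v\in\mathbb Z^S\setminus\{0\}}w(v)\,|K_M(v\cdot\theta)| .$$
Since $|J_j(x)|\le|x/2|^{|j|}/|j|!$, there is $L_0=L_0(s_1,\Xi,k)$ such that the terms with $\|v\|_1>L_0$ contribute at most $\beta^{k-2}/2$. The terms with $\|v\cdot\theta\|_{\mathbb T}>\epsilon$ contribute $O(1/h)$. Call the remaining vectors *generators*, and let $V$ be their real span. It suffices to prove
$$\sum_{0\ne v\in V\cap\mathbb Z^S}w(v)\le\beta^{k-2}. \tag{7}$$

For $T\subseteq S$, let $V_T$ be the subspace of vectors in $V$ that are supported in $T$. It is defined by rational equations, so it has a basis of integer combinations of generators. Up to relabeling, there are only finitely many possible generator sets and sets $T$. The coefficients of these combinations can therefore be bounded in terms of $s_1$ and $L_0$. Property (P1), with a sufficiently large fixed $L$, now gives $|T|\ge k\dim V_T$.

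Consider the coordinate functionals $v\mapsto v_n$ on $V$. Deleting those indexed by $T$ lowers their rank by exactly $\dim V_T$. By (T4), there are disjoint sets $S_1,\dots,S_k\subseteq S$ such that each restriction $v\mapsto v|_{S_b}$ is injective on $V$.

For $y\in\mathbb Z^{S_b}$, put $w_b(y)=\prod_{n\in S_b}|J_{y_n}(|d_n|)|$. Then $\sum_yw_b(y)^2=1$, and $w_b(y)\le\beta$ for $y\ne0$ by (T5). Hence $\sum_{y\ne0}w_b(y)^k\le\beta^{k-2}$. Also $w(v)\le\prod_bw_b(v|_{S_b})$. By Hölder's inequality and injectivity, the sum in (7) is at most
$$\prod_{b=1}^k\Big(\sum_{y\ne0}w_b(y)^k\Big)^{1/k}\le\beta^{k-2}.\qquad∎$$

**Lemma B.4 (The remaining coefficients).** *Fix $\Xi\ge1$ and $\iota>0$. There is $s_1$ such that the following holds with high probability. Every $d$ with $U(d)\le\Xi$ splits as $d=d^{\rm lead}+d^{\rm rest}$, with disjoint supports, where $d^{\rm lead}$ has at most $s_1$ nonzero entries and*
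$$|F(d)-F(d^{\rm lead})F_0(d^{\rm rest})|\le\iota .$$

*Proof.* Fix frequencies that satisfy Lemma B.2. Implied constants may depend on $\Xi$. We use two large parameters, $\sigma$ and $N$, which are chosen at the end in that order.

*Step 1: choose the split.* Relabel the indices so that $|d_1|\ge|d_2|\ge\cdots$, and put $d_n=0$ for $n>h$. The numbers $\alpha_i=2^{i/2}|d_{2^i}|$ satisfy $\sum_i\alpha_i^2\le2\Xi^2$. By Young's inequality, the sequence $i\mapsto\sum_{j\ge0}2^{-j/2}\alpha_{i+j}$ has $\ell^2$ norm $O(1)$. It is therefore $O(N^{-1/2})$ at some $i_0\in[N,2N]$.

Put $s_0=2^{i_0}$, and let $d^{\rm lead}$ consist of the first $s_0$ entries. Below, $s$ ranges over $s_0,2s_0,4s_0,\dots$ with $s<h$. Define $\Lambda_s=s^{1/4}+\sum_{l\le2s}|d_l|$. Then
$$\sum_s|d_s|\sqrt{s_0}=O(N^{-1/2}),\qquad\sum_s|d_s|\Lambda_s=O(1). \tag{8}$$
The first bound is the choice of $i_0$. For the second, use $|d_s|\le\Xi/\sqrt s$ and apply Young's inequality to
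$$\sum_s|d_s|\sum_{l\le2s}|d_l|\le\sum_i\alpha_i\sum_{j\le i+1}2^{(j-i)/2}\alpha_j .$$

*Step 2: linearize the small factors.* Put $X_n=\operatorname{Re}(d_ne^{im\theta_n})$ and $H=\exp(i\sum_{n\le s_0}X_n)$. For $|x|\le1/2$,
$$e^{ix}=(1+ix)\exp(-x^2/2+O(|x|^3)).$$
We have $\sum_{n>s_0}|d_n|^3=O(s_0^{-1/2})$ and $|\prod_{n>s_0}(1+iX_n)|\le e^{\Xi^2/2}$. Moreover,
$$\sum_{n>s_0}X_n^2=\tfrac12U(d^{\rm rest})^2+\tfrac12\operatorname{Re}\sum_{n>s_0}d_n^2e^{2im\theta_n}.$$
By (T1), the last sum has root mean square $O(s_0^{-1/2})$. Since $F_0(d^{\rm rest})=e^{-U(d^{\rm rest})^2/4}+O(1/s_0)$, we obtain
$$F(d)=F_0(d^{\rm rest})\Big\langle H\prod_{n>s_0}(1+iX_n)\Big\rangle+O(s_0^{-1/2}). \tag{9}$$
It remains to compare the average in (9) with $\langle H\rangle=F(d^{\rm lead})$.

*Step 3: insert one block at a time.* Fix $s$, and let $I=\{n:s<n\le\min(2s,h)\}$. For $0\le\lambda\le1$, put $z_l=d_l$ for $s_0<l\le s$ and $z_l=\lambda d_l$ for $l\in I$. Define
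$$G=H\prod_l\big(1+i\operatorname{Re}(z_le^{im\theta_l})\big).$$
A subscript $-n$ means that factor $n$ is omitted. Then $\partial_\lambda\langle G\rangle=i\sum_{n\in I}\langle X_nG_{-n}\rangle$. Inserting the block $I$ therefore changes the average by at most the supremum, over $\lambda$ and the sign, of
$$\Sigma=\sum_{n\in I}|d_n||c_n|,\qquad c_n=\widehat{G_{-n}}(\pm\theta_n).$$
The two signs are treated identically, so we take $+$. Since $|G-G_{-n}|=O(|d_n|)$, inequality (6) gives $\|c\|_2=O(1)$.

*Step 4: sparsify.* Put $\chi=\sigma/\Lambda_s$ and $p_l=\min(1,|z_l|/\chi)$. Draw independent Bernoulli variables $b_l$ with means $p_l$. Expectations below refer only to these variables. Let $G'$ be $G$ with each $z_l$ replaced by $z_l'=b_lz_l/p_l$, where $z'_l=0$ if $z_l=0$. Put
$$W=\prod_l(1+|z_l'|^2),\qquad S=\{1,\dots,s_0\}\cup\{l:b_l=1\}.$$
We have $|z'_l|\le\max(\sigma,\Xi)$, so $G'/\sqrt W$ is a product on $S$ for large $h$. Since $|z_l|^2/p_l\le|z_l|^2+\chi|z_l|$,
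$$\mathbb EW\le e^{\Xi^2+\sigma},\qquad\mathbb E|S|\le s_0+\Lambda_s^2/\sigma. \tag{10}$$
For $n\in I$ we have $p_n\le|d_s|\Lambda_s/\sigma\le1/2$, by (8), once $\sigma$ is large.

Let $c_n'=\widehat{G'_{-n}}(\theta_n)$. It is affine in each $b_l$, and $\mathbb Ec_n'=c_n$. For $0<p_l<1$ we have $|z_l|^2/p_l\le\chi^2$. The Efron–Stein inequality, which bounds a variance by the sum of the expected variances in each independent coordinate, gives
$$\mathbb E|c_n'-c_n|^2\le\frac{\chi^2}2\sum_{l\ne n}(1-p_l)\sum_\pm\mathbb E\big|\widehat{G'_{-n,-l}}(\theta_n\pm\theta_l)\big|^2 .$$
The event $b_n=b_l=0$ is independent of $G'_{-n,-l}$ and has probability at least $(1-p_l)/2$. On this event, $G'_{-n,-l}=G'$. Hence
$$\mathbb E|c_n'-c_n|^2\le\chi^2\sum_{l\ne n}\sum_\pm\mathbb E\big|\widehat{G'}(\theta_n\pm\theta_l)\big|^2 .$$
Now sum over $n\in I$. Each frequency occurs at most twice, so (6) and (10) give
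$$\mathbb E\|c'-c\|_2^2\le4\chi^2\,\mathbb EW=O_\sigma(s^{-1/2}). \tag{11}$$

*Step 5: apply (P2) and sum the blocks.* By (P2), there is a set $T$ with $|T|\le6|S|$ such that every $n\in I\setminus T$ satisfies $n\notin S$ and $|\widehat{G'}(\theta_n)|\le2\sqrt W/h$. For these $n$ we have $G'_{-n}=G'$, so $|c'_n|\le2\sqrt W/h$. Apply the Cauchy–Schwarz inequality on $I\cap T$ and on $I\setminus T$:
$$\Sigma\le|d_s|\sqrt{6|S|}\,\|c\|_2+\Xi\|c-c'\|_2+2\Xi\sqrt{W/h}.$$
The left side does not depend on the $b_l$. Taking expectations, and using (10), (11) and $s<h$, gives
$$\Sigma\le O\big(|d_s|\sqrt{s_0}+|d_s|\Lambda_s/\sqrt\sigma\big)+O_\sigma(s^{-1/4}).$$
By (8), the total over all blocks is $O(N^{-1/2}+\sigma^{-1/2})+O_\sigma(2^{-N/4})$. Choose $\sigma$ large and then $N$ large. Together with (9), this proves the lemma with $s_1=4^N$. ∎

**Completion of Theorem 2.** Apply Lemmas B.4 and B.3 with $\Xi=\beta^{-2k}$ and $\iota=\beta^{k-2}$. Note that $F_0(d)=F_0(d^{\rm lead})F_0(d^{\rm rest})$ and $|F_0|\le1$. With high probability, every $d$ with $U(d)=1$ then satisfies
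$$|F(\xi d)-F_0(\xi d)|\le3\min(\xi,\beta^{k-2})\qquad(0\le\xi\le\Xi).$$
The bound $3\xi$ follows from $\langle D^2\rangle\le2$ and $\mathbb EY_d^2\le1$. Inequality (5) now gives $\Delta(h^{k+a+2})\le Ck\beta^k$.

For $\gamma\ge a+7$, take $k=\lfloor\gamma\rfloor-a-3$. Every $M'\ge\lfloor h^\gamma\rfloor$ is at least $h\cdot h^{k+a+2}$. By (3), for large $h$,
$$\Delta(M')\le Ck\beta^k+1/h\le C_a\gamma\beta^\gamma .$$

For the context limit, choose one $\gamma$ for which the lower bound exceeds $\eta$, and another for which the upper bound is below $\eta$. Both can be taken of the form $\ln(1/\eta)/\ln(1/\beta)+O_a(\ln\ln(1/\eta))$. ∎

**Proof of Proposition 2.** Take $k=4$, so that $M=h^{a+6}$, and normalize $U(d)=1$. Apply Lemma B.4 to $\xi d$ for $0\le\xi\le\Xi$. The leading part has $\ell^1$ norm at most $s_1\Xi\nu$, so both $F$ and $F_0$ of that part are within $s_1\Xi\nu$ of one. Hence
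$$|F(\xi d)-F_0(\xi d)|\le\min(3\xi,\ \iota+2s_1\Xi\nu).$$
Choose $\Xi$ large, then $\iota$ small, and then $\nu$ small, so that the right side of (5) is at most $\tau/3$. By the Berry–Esseen theorem, the distribution function of $Y_d$ is within $C\nu$ of that of $\mathcal N(0,1/2)$, and we may assume $C\nu\le\tau/3$. Shifts preserve the moduli $|d_n|$. Tiling as in (3) therefore extends the bound to all windows of length at least $h^{a+7}$, with an extra error of at most $1/h$. ∎

### B.6 Proof of Theorem 3

We take a Riesz product that is small at most positions, and then find its frequencies approximately inside the grid. Constants may depend on $\delta$.

**The model margin.** Let $\mathcal E$ contain one vector from each pair $\pm e$ in $\{0,\pm1\}^r\setminus\{0\}$, and put $s=|\mathcal E|$. Define
$$R(x)=\prod_{i=1}^r(1+\cos x_i)=1+\sum_{e\in\mathcal E}2^{1-\|e\|_1}\cos(e\cdot x).$$
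The mean of $\sqrt{2R}$ over the torus is $\sqrt2\,(2\sqrt2/\pi)^r$. Fix $r\ge2$ so that this is below $\delta/2$. By uniform approximation, there is a trigonometric polynomial $P\ge\sqrt{2R}$ with mean below $3\delta/4$.

At $x=(3^{-1},\dots,3^{-r})$, the numbers $|e\cdot x|$ are distinct and lie in $[3^{-r},1/2]$. Choose a nearby point whose coordinates, together with $2\pi$, are rationally independent. Take a closed ball $\Omega$ around it that is small enough for two conditions to hold throughout:

- the numbers $|e\cdot x|$ are distinct and lie in $[3^{-r-1},2/3]$;
- no nonzero frequency $v$ of $P$ has $v\cdot x\in2\pi\mathbb Z$.

For large $M$, we then have $\langle P(mx)\rangle<\delta$ uniformly on $\Omega$. By Markov's inequality, $R(mx)<1/2$ on at least a fraction $1-\delta$ of the window.

**Embedding in the grid.** Consider the map $\Phi(x)=(-\ln|e\cdot x|)_{e\in\mathcal E}$ on the interior of $\Omega$. It is an analytic embedding, because its coordinates include $-\ln x_i$ for every $i$. Its image lies in no affine hyperplane. Indeed, the vectors in $\mathcal E$ are pairwise nonparallel. The rational functions $e/(e\cdot x)$ therefore have poles on different hyperplanes and are linearly independent.

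Draw $x$ from a smooth probability density supported in the interior of $\Omega$. By (T6) and (T7), the law of $\kappa\Phi(x)$ modulo one has discrepancy $O(1/Q+Q^s\kappa^{-\alpha})$. Taking $Q=\kappa^{\alpha/(s+1)}$ makes this $O(\kappa^{-\alpha/(s+1)})$.

Put $c_\delta=\alpha/(2s(s+1))$. A cube around zero of side $O(\kappa^{-2c_\delta})$, with a sufficiently large constant, has volume larger than the discrepancy and so has positive probability. Thus there are $x\in\Omega$ and integers $n_e$ such that
$$\exp(-n_e/\kappa)=|e\cdot x|+O(\kappa^{-1-2c_\delta})\qquad(e\in\mathcal E).$$
If $B\ge B_\delta:=3^{r+2}$ and $h$ is large, the $n_e$ are distinct indices in $\{0,\dots,h-1\}$.

Take $M=\lceil h^{1+c_\delta}\rceil$. Since $B$ is fixed, $M\kappa^{-1-2c_\delta}\to0$. Uniformly on the window,
$$D(m):=-\sum_{e\in\mathcal E}2^{1-\|e\|_1}\cos(m\omega_{n_e})=1-R(mx)+o(1).$$
Hence $D>0$ on at least a fraction $1-\delta$ of the window, and ordering gives $p_{\rm rev}\le\delta$. By (4), the response is at least $\zeta_\delta:=3^{-r-2}$ for large $h$. ∎
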